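# On local and global log-convexity under conditional independence constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Matúš, a log-convex family of positive distributions defined by conditional independence constraints is a Markov model over an undirected graph. This paper asks which lists of constraints define such a family. Log-convexity near the uniform distribution is shown to be equivalent to two combinatorial conditions on the list. Even under these conditions, deciding global log-convexity is co-NEXPTIME-hard for binary variables. When specified variables have $q$ states and the others are binary, log-convexity for all $q$ is undecidable, and the least $q$ at which it fails has no computable bound. For regular Gaussian distributions, deciding log-convexity is $\forall\mathbb R$-complete.

## 1. Main result

Consider variables indexed by a finite set $N$, where the variable $i$ has a finite state space $X_i$ with at least two elements. Put $X_I=\prod_{i\in I}X_i$. As in [13], unions are written by juxtaposition and 'pm' abbreviates 'probability measure'. Elements and subsets of $N$ also stand for the corresponding random variables.

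For pairwise disjoint $I,J,K\subseteq N$, the *statement* $[I,J|K]$ says that $I$ and $J$ are conditionally independent given $K$. A *couple* $(ij|K)$ is a statement $[i,j|K]$. Given a list $\mathcal L$ of couples, $\mathcal P^+_{\mathcal L}$ is the family of positive pm's on $X_N$ that satisfy all of them. The graph $G_{\mathcal L}$ on $N$ joins $i$ and $j$ when $\mathcal L$ contains no couple $(ij|K)$.

For a graph $G$, the family $\mathcal F_G^+$ consists of the positive pm's that are products of functions of its cliques. A family of positive pm's is *log-convex* if it is closed under forming the normalized products $P^tQ^{1-t}$, $0<t<1$. Every $\mathcal F_G^+$ is log-convex, so Theorem 1 of Matúš [13] can be stated as
$$\mathcal P^+_{\mathcal L}\text{ is log-convex}\iff \mathcal P^+_{\mathcal L}=\mathcal F^+_{G_{\mathcal L}}.\tag{1}$$

This identifies the log-convex families, but not the lists that define them. The proof in [13] analyzes the constraints at the uniform pm. One may therefore hope to improve (1) to a criterion that can be read off from $\mathcal L$.

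Locally this is possible. Call a family *locally log-convex* if its intersection with some neighbourhood of the uniform pm is log-convex. A couple $(ij|K)$ *covers* the sets $I$ with $ij\subseteq I\subseteq ijK$. The list $\mathcal L$ is *admissible* if

- (A1) $K$ separates $i$ from $j$ in $G_{\mathcal L}$ whenever $(ij|K)\in\mathcal L$, and
- (A2) every subset of $N$ that is not a clique of $G_{\mathcal L}$ is covered by a couple from $\mathcal L$.

**Proposition 1.** *The following assertions are equivalent.*

(i) *$\mathcal P^+_{\mathcal L}$ is locally log-convex.*

(ii) *$\mathcal L$ is admissible.*

(iii) *$\mathcal P^+_{\mathcal L}$ contains $\mathcal F^+_{G_{\mathcal L}}$ and coincides with it in a neighbourhood of the uniform pm.*

Thus, local log-convexity does not depend on the state spaces, and deciding it is in coNP. The main result shows that both properties fail for global log-convexity.

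An *implication* consists of a finite set $M$ and statements $[I_k,J_k|K_k]$, $0\le k\le m$, over $M$. It is *$q$-valid* if every pm on $\{1,\dots,q\}^M$, positive or not, that satisfies the statements with $k\ge1$ also satisfies the one with $k=0$. Given $N_0\subseteq N$, write $\mathcal P^+_{\mathcal L}(q)$ for the family $\mathcal P^+_{\mathcal L}$ when $|X_i|=q$ for $i\in N_0$ and $|X_i|=2$ otherwise.

**Theorem 1.** *A polynomial-time algorithm converts any implication into sets $N_0\subseteq N$ and an admissible list $\mathcal L$ over $N$ such that, for every $q\ge2$, the family $\mathcal P^+_{\mathcal L}(q)$ is log-convex if and only if the implication is $q$-valid. The graph $G_{\mathcal L}$ is a disjoint union of complete graphs.*

Deciding whether an implication is $2$-valid is co-NEXPTIME-hard [12, Theorem 1]. Whether it is $q$-valid for all $q$ is undecidable [11, Theorem 3], see also [8]. These results have the following consequences.

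**Corollary 1.** *For binary variables, deciding from $N$ and $\mathcal L$ whether $\mathcal P^+_{\mathcal L}$ is log-convex is co-NEXPTIME-hard, even when $\mathcal L$ is known to be admissible. In particular, the problem belongs neither to NP nor to coNP.*

**Corollary 2.** *No algorithm decides from $N_0\subseteq N$ and an admissible $\mathcal L$ whether $\mathcal P^+_{\mathcal L}(q)$ is log-convex for all $q\geq 2$. For every computable function $F$ there are such data for which $\mathcal P^+_{\mathcal L}(q)$ is log-convex when $2\le q\le F(|N|)$ and is not log-convex when $q$ is sufficiently large.*

Section 2 proves Proposition 1 and exhibits a family on twelve binary variables that is log-convex locally but not globally. Section 3 encodes arbitrary pm's by positive ones. Section 4 embeds this encoding in an admissible list and proves Theorem 1. The corollaries and earlier work are discussed in Section 5. The Gaussian counterpart is Theorem 2 in Section 6.

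## 2. Admissible lists and local log-convexity

Let $\mathcal U_I\subseteq\mathbb R^{X_N}$ be the interaction space of $I$. It consists of the functions of $x_I$ that are orthogonal to all functions of $x_J$, $J\subsetneq I$. Let $\mathcal T$ be the sum of $\mathcal U_I$ over the sets $I$ covered by no couple from $\mathcal L$.

A couple is expressed by the homogeneous equations $P_{ijK}P_K-P_{iK}P_{jK}=0$ between marginals. For $w\in\mathbb R^{X_N}$, let $\Phi(w)$ collect their left-hand sides at $P=e^w$, over all couples from $\mathcal L$. Three facts are taken from [13, Lemmas 5, 8 and 11].

- $\mathcal F_G^+$ consists of the pm's proportional to $e^w$ with $w$ in the sum of $\mathcal U_I$ over the cliques of $G$.
- If $I$ is not covered and $u\in\mathcal U_I$ then $1+u$ satisfies the equations of $\mathcal L$.
- The kernel of the differential $D\Phi(0)$ is $\mathcal T$.

*Proof of Proposition 1.* Assume (ii). By (A2), the uncovered sets are exactly the cliques of $G_{\mathcal L}$. Factorization implies the global Markov property [9, Proposition 3.8], so (A1) gives $\mathcal F^+_{G_{\mathcal L}}\subseteq\mathcal P^+_{\mathcal L}$. Hence $\Phi$ vanishes on $\mathcal T$. For small $w\in\mathcal T$ and $w'\in\mathcal T^\perp$,
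$$\Phi(w+w')=D\Phi(0)w'+O\big((|w|+|w'|)\,|w'|\big).$$
Since $D\Phi(0)$ is injective on $\mathcal T^\perp$, this vanishes only for $w'=0$. Thus (iii) holds.

The uniform pm has arbitrarily small log-convex neighbourhoods, so (iii) implies (i).

Assume (i). The zeros of $\Phi$ in some neighbourhood of the origin form a convex set. By analyticity, $\Phi$ vanishes on its linear span. If $I$ is uncovered and $u\in\mathcal U_I$, this span contains $\varepsilon^{-1}\ln(1+\varepsilon u)$ for small $\varepsilon$, and hence contains $u$. Therefore $\Phi$ vanishes on $\mathcal T$.

Let $\alpha_l$ be a function on $X_l$ that equals $1$ and $-1$ at two chosen states and $0$ elsewhere. Then $\prod_{l\in I}\alpha_l\in\mathcal U_I$. Singletons and edges of $G_{\mathcal L}$ are uncovered. Fix $(ij|K)\in\mathcal L$.

Suppose that a path from $i$ to $j$ in $G_{\mathcal L}$ avoids $K$. Take $w=\lambda\sum\alpha_k\alpha_l\in\mathcal T$, summing over its edges. As $\lambda\to\infty$, the pm's proportional to $e^w$ converge. In the limit, the $\alpha_l$ along the path all equal one uniform sign and the other variables are independent of it. This violates the closed condition $(ij|K)$, so (A1) holds.

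Suppose that an uncovered set $I$ contains $ij$. Take $w=\prod_{l\in I}\alpha_l+\lambda\sum_{l\notin ij}\alpha_l\in\mathcal T$. In the limit, the variables outside $ij$ are constant and the law of $ij$ is proportional to $e^{\alpha_i\alpha_j}$. This again violates $(ij|K)$, so (A2) holds. $\square$

Statements are included in lists by the following convention. Order $I$ and $J$. By the semigraphoid rules, $[I,J|K]$ is equivalent to the $|I||J|$ couples $(ij|KI_{<i}J_{<j})$ with $i\in I$, $j\in J$, and it is identified with them. These couples cover every subset of $IJK$ that meets both $I$ and $J$.

The admissible lists used below have a common form. The set $N$ is partitioned into *blocks* $A$ and $B_v$, $v\in V$. A *link* $e$ is a pair of nonempty sets $a_e\subseteq A$ and $b_e\subseteq B_v$, for some $v$. All the sets $a_e,b_e$ are pairwise disjoint. Let $H$ be the union of the complete graphs on the blocks and on the sets $a_eb_e$. Let $\mathcal H$ list the couples $(ij|N\setminus ij)$ over the non-edges of $H$.

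**Lemma 1.** (a) *Let $\mathcal L$ contain $\mathcal H$ and, for each link, some statement $[a_e,b_e|Z_e]$. Assume that $i$ and $j$ lie in different blocks for every $(ij|K)\in\mathcal L$. Then $G_{\mathcal L}$ is the union of the complete graphs on the blocks, and $\mathcal L$ is admissible.*

(b) *If $P\in\mathcal P^+_{\mathcal H}$ satisfies $[a_e,b_e|\emptyset]$ for every link then the blocks are mutually independent under $P$.*

*Proof.* Each clique of $H$ lies in a block or in some $a_eb_e$. A set that meets two blocks is therefore covered either by $\mathcal H$ or by some $[a_e,b_e|Z_e]$. This gives (a).

For (b), the Hammersley–Clifford theorem [13, Corollary 1] writes $\ln P$ as a sum of functions of the blocks and of the sets $a_eb_e$. The same holds for $\ln P^*$, where $P^*$ is the product of the block marginals of $P$. The two pm's have equal marginals on all these sets. Hence $\sum_x(P(x)-P^*(x))(\ln P(x)-\ln P^*(x))=0$, which forces $P=P^*$. $\square$

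A *sign* is a variable with state space $\{-1,1\}$. Uncorrelated signs are independent. If three signs have a positive law and satisfy $[a,b|c]$ then
$$\operatorname{corr}(a,b)=\operatorname{corr}(a,c)\operatorname{corr}(c,b),\tag{2}$$
because conditional expectations given $c$ are affine in $c$. Conversely, (2) implies $[a,b|c]$ for a law of the form $\frac18(1+r_{ab}\,ab+r_{ac}\,ac+r_{cb}\,cb)$, since this law then equals $\frac18(1+r_{ac}\,ac)(1+r_{cb}\,cb)$.

**Example 1.** Take twelve signs in two blocks $\{a_1,\dots,a_4\}$ and $\{b_1,\dots,b_4,z_1,\dots,z_4\}$, with the links $(a_e,b_e)$. Let $\mathcal L$ consist of $\mathcal H$ and the four couples $(a_eb_e|z_e)$. It is admissible by Lemma 1.

First let all $a_e$ equal one uniform sign, and let $b_e=a_e$ with probability $3/4$, independently over $e$. Put $z_e=-b_e$ if the other three $b$'s all differ from $b_e$, and $z_e=b_e$ otherwise. Then
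$$\mathsf E[a_ez_e]\,\mathsf E[z_eb_e]=\tfrac{11}{16}\cdot\tfrac{49}{64}>\tfrac12=\mathsf E[a_eb_e].$$
The strict inequality persists when the law of the first block is mixed with a little of the uniform law. Now multiply each $z_e$ by an independent sign, with mean in $(0,1)$ chosen to turn the inequality into an equality.

The resulting pm is positive, factorizes w.r.t. $H$, and is invariant under the simultaneous change of all signs. By the converse to (2), it belongs to $\mathcal P^+_{\mathcal L}$. Its blocks are dependent, so $\mathcal P^+_{\mathcal L}$ is not log-convex by (1).

## 3. Implications and conditional correlations

Fix an implication over $M$ and let each variable of $M$ have $q$ states. A pm on $X_M$, possibly with zeros, will be stored as the conditional correlation of two signs given $M$.

Let $S=\{s,s',u,u',c_1,c_2,t_1,\dots,t_m\}$ and $V=M\cup S\cup\{d_1,d_2\}$, where all the new variables are signs. The list $\mathcal K$ over $V$ consists of
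$$[i,M\setminus i|\emptyset]\ \ (i\in M),\qquad [a,M|\emptyset]\ \ (a\in S),\tag{3}$$
$$[su',M|\emptyset],\quad[s'u',M|\emptyset],\quad[s,u|u'M],\quad[s',u|u'M],\quad[s,s'|uM],\tag{4}$$
$$[s,s'|t_kI_kJ_kK_k],\quad[st_k,J_k|I_kK_k],\quad[s't_k,I_k|J_kK_k]\qquad(1\le k\le m),\tag{5}$$
$$\begin{gathered}[c_1s,M\setminus I_0K_0|I_0K_0],\quad[c_2s',M\setminus J_0K_0|J_0K_0],\\ [c_1,s'|sM],\quad[c_1,c_2|s'M],\quad[c_1,s'|K_0],\end{gathered}\tag{6}$$
$$[c_1,c_2|d_1],\quad[c_1,c_2|d_2].\tag{7}$$

**Lemma 2.** *If the implication is $q$-valid then $c_1$ and $c_2$ are independent under every pm from $\mathcal P^+_{\mathcal K}$.*

*Proof.* By (3), the law $\mu$ of $M$ is a product, and conditioning on $M$ does not change the mean or variance of a sign from $S$. For $a,b\in S$, let $r_{ab}$ be their conditional correlation given $x_M$. Their conditional correlation given $x_I$, $I\subseteq M$, is then $\mathsf E_\mu[r_{ab}|x_I]$. Below, (2) is applied to conditional laws.

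Put $\varphi=r_{ss'}$. By (4), $r_{su'}$ and $r_{s'u'}$ are constants and
$$\varphi=r_{su}\,r_{s'u}=r_{su'}\,r_{s'u'}\,r_{uu'}^2 .$$
So $\varphi$ does not change sign. By (5), for $k\ge1$ the function $\mathsf E_\mu[\varphi|x_{I_kJ_kK_k}]$ is the product of a function of $x_{I_kK_k}$ and a function of $x_{J_kK_k}$. By (6), $f=r_{c_1s}$ depends only on $x_{I_0K_0}$, $g=r_{s'c_2}$ depends only on $x_{J_0K_0}$, and
$$\mathsf E_\mu[f\varphi|x_{K_0}]=0,\qquad\operatorname{corr}(c_1,c_2)=\mathsf E_\mu[f\varphi g].$$

If $\varphi=0$ the assertion follows. Otherwise $Q=\varphi\mu/\mathsf E_\mu\varphi$ is a pm. Since $\mu$ is a product, $Q$ satisfies the statements with $k\ge1$. By $q$-validity it satisfies $[I_0,J_0|K_0]$. As $\mathsf E_Q[f|x_{K_0}]=0$ almost surely, this gives $\mathsf E_Q[fg]=0$. Hence $c_1$ and $c_2$ are uncorrelated. $\square$

In the rest of this section and in the next one, $\eta>0$ tends to zero. The constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the implication, on $q$ and on a chosen counterexample, but not on $\eta$.

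**Lemma 3.** *If the implication is not $q$-valid then for small $\eta$ there is $R_\eta\in\mathcal P^+_{\mathcal K}$ with all masses $\Omega(\eta^{12})$ such that $c_1,c_2$ are uniform and dependent, and*
$$R_\eta(d=1)=\Omega(1),\qquad R_\eta(c=-1\,|\,d=1)=\eta^3,\qquad c\in\{c_1,c_2\},\ d\in\{d_1,d_2\}.$$

*Proof.* Let $Q$ be a counterexample, $\mu$ the uniform pm on $X_M$ and $\psi=Q/\mu$. For $k\ge1$ write
$$\mathsf E_\mu[\psi|x_{I_kJ_kK_k}]=\alpha_k(x_{I_kK_k})\,\beta_k(x_{J_kK_k}).$$
Since $Q$ violates $[I_0,J_0|K_0]$, some indicator of a state of $I_0$ is correlated with some indicator of a state of $J_0$, given some state of $K_0$. Restrict both indicators to this state of $K_0$, centre the first one there, and change the sign of the second if necessary. This yields $f(x_{I_0K_0})$ and $g(x_{J_0K_0})$ with $\mathsf E_\mu[f\psi|x_{K_0}]=0$ and $\mathsf E_\mu[f\psi g]>0$.

Give $M$ the law $\mu$. Given $x_M$, let $S$ have the law $2^{-|S|}\big(1+\sum r_{ab}(x_M)\,ab\big)$, summing over the two-element subsets of $S$, where
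$$r_{su'}=r_{s'u'}=\varepsilon,\quad r_{uu'}=\varepsilon\sqrt\psi,\quad r_{su}=r_{s'u}=\varepsilon^2\sqrt\psi,\quad r_{ss'}=\varepsilon^4\psi,$$
$$r_{st_k}=\varepsilon^2\alpha_k,\qquad r_{s't_k}=\varepsilon^2\beta_k,$$
$$r_{c_1s}=\varepsilon f,\quad r_{s'c_2}=\varepsilon g,\quad r_{c_1s'}=\varepsilon^5f\psi,\quad r_{c_1c_2}=\varepsilon^6f\psi g,$$
and the remaining coefficients vanish. Fix $\varepsilon>0$ so small that this pm is positive. Statements (3)–(6) hold, by inspection and by the converse to (2). The signs $c_1,c_2$ are uniform, with a correlation $\rho\in(0,1)$.

Put $\lambda=1-2\eta^3$, and assume $\lambda>\rho$. Consider the following law of three signs $d,c_1,c_2$. The probability of $d=1$ is $\rho/(\lambda^2+\rho)$. Given $d$, the signs $c_1,c_2$ are independent, with mean $\lambda$ if $d=1$ and $-\rho/\lambda$ if $d=-1$.

Under this law $c_1,c_2$ are again uniform with correlation $\rho$, and all masses are $\Omega(\eta^6)$. Generate $d_1$ and $d_2$ independently from its conditional law of $d$ given $c_1c_2$. The resulting pm on $X_V$ satisfies (7) and has the required properties. $\square$

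## 4. Links and the proof of the main result

Each variable $v\in V$ will be placed in its own block $B_v$, so that the couples of $\mathcal K$ become separations. Two things must then be arranged. Independence of $c_1$ and $c_2$ must make the two ends of every link independent. On the other hand, the links must be able to carry the pm $R_\eta$ exactly.

The first task is served by the statements
$$[a,b|z],\qquad[a,z|b\,o\,d],\qquad[a,o|b],\qquad[a\,b\,o,d|c],\tag{8}$$
where $a,b,z,o,c,d$ are disjoint sets of variables.

**Lemma 4.** *A positive pm that satisfies (8) and $[c,d|\emptyset]$ satisfies $[a,b|\emptyset]$.*

*Proof.* The fourth statement and $[c,d|\emptyset]$ give $[abo,d|\emptyset]$, and hence $[a,d|bo]$. With the third one this gives $[a,od|b]$, and then the second gives $[a,z|b]$. The first statement and the intersection property of positive pm's yield $[a,bz|\emptyset]$. $\square$

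Regard $\Gamma=X_V$ as a product of cyclic groups. Let $\Lambda_\varepsilon$ be the Markov kernel on $\Gamma$ that keeps a state with probability $1-\varepsilon$ and otherwise resamples it uniformly. Then $\Lambda_\varepsilon\Lambda_{\varepsilon'}=\Lambda_{\varepsilon''}$ where $1-\varepsilon''=(1-\varepsilon)(1-\varepsilon')$.

From now on, $a,b,z$ are copies of the set $V$, with state space $\Gamma$. The set $o$ is a copy of $V$ with one additional sign. In Lemmas 5 and 6 the implication is not $q$-valid, and the law
$$R_\eta(x)\,|\Gamma|^{-1}\Lambda_\eta(a,b),\qquad x,a,b\in\Gamma,\tag{9}$$
is formed with the pm of Lemma 3.

**Lemma 5.** *Let $c\in\{c_1,c_2\}$ and $d\in\{d_1,d_2\}$. For small $\eta$, there is a Markov kernel from $(x,a,b)$ to $(o,z)$, with all entries $\Omega(\eta^7)$, that extends (9) to a pm satisfying (8).*

*Proof.* Independently of each other and of $(x,a,b)$, draw a uniform $\gamma\in\Gamma$ and a sign $\nu$ that equals $-1$ with probability $\eta^3$. Let $\chi(a,\gamma)$ be $1$ if $a=\gamma$ and $-1$ otherwise. Put
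$$o=(\gamma,\omega),\qquad\omega=c\,\nu\,\chi(a,\gamma).$$
Since $c$ is uniform, $o$ is independent of $ab$. Moreover, $abo$ is a function of $c$ and of variables jointly independent of $x$. So the last two statements of (8) hold.

The variable $z$ will be generated from $(b,o,d)$, which ensures the second statement. The first one holds if the conditional probability of $z$ given $(a,b)$ equals
$$f_{bz}(a)=\Lambda_{\eta/(1+\eta)}(a,z)\,\Lambda_{\eta^2}(z,b)\big/\Lambda_\eta(a,b).$$
These numbers sum to one over $z$. For $z\ne b$ they lie between $\eta^3/(2|\Gamma|^2)$ and $\eta$.

Let $p=R_\eta(d=1)$. Given $(a,b)$, the probability that $o=(\gamma,1)$ and $d=1$ is $p|\Gamma|^{-1}C(a,\gamma)$, where
$$C(a,\gamma)=\tfrac12\big(1+(1-2\eta^3)^2\chi(a,\gamma)\big).$$
The matrix $C$ is $\mathrm{Id}+O(\eta^3)$. For $z\ne b$, define a function on $\Gamma$ by
$$g_{bz}=p^{-1}|\Gamma|\,C^{-1}(f_{bz}-\eta^4)=p^{-1}|\Gamma|\,\big(f_{bz}+O(\eta^4)\big).$$
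For small $\eta$ it is positive and $O(\eta)$.

Given $(b,o,d)$, choose each $z\ne b$ with probability $\eta^4+g_{bz}(\gamma)$ if $\omega=d=1$, and with probability $\eta^4$ otherwise. The remaining probability, which is $1-O(\eta)$, goes to $z=b$. Averaging over $(o,d)$ gives $f_{bz}(a)$ for $z\ne b$, and hence also for $z=b$. The kernels generating $o$ and $z$ have entries $\Omega(\eta^3)$ and $\Omega(\eta^4)$, respectively. $\square$

The ground set $N$ is now defined. For $v\in V$ let
$$E_v=\{v\}\times\{1,2\}\times\{1,2,3\}\times\{1,\dots,111\}.$$
For each $e\in E_v$ take new sets $a_e,b_e,z_e^1,o_e^1,z_e^2,o_e^2$ of the kinds described above, and abbreviate $y_e=z_e^1o_e^1z_e^2o_e^2$. The block $A$ is the union of all $a_e$. The block $B_v$ consists of $v$ and the sets $b_ey_e$, $e\in E_v$. The links are the pairs $(a_e,b_e)$. The set $N_0$ consists of the elements of $M$ and all their copies.

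The next lemma serves the second task. A state of $\Gamma$ is split into two uniformly distributed shares, and each share is sent repeatedly to every block. A single link then reveals nothing about the state, while a block recovers it with very small error. The remaining error is removed by inverting the noise.

**Lemma 6.** *For each link $e$, let $\Pi_e$ be a law of $(x,a,b,y)$ with marginal (9) and all masses $\Omega(\eta^{27})$. For small $\eta$, there is $P\in\mathcal F_H^+$ whose marginal to $Va_eb_ey_e$ equals $\Pi_e$ for every $e$.*

*Proof.* Put $\delta=\eta^{28}$. Let $\Theta_v$ be the kernel on $X_v$ that resamples uniformly with probability $\delta$, and let $\Theta=\bigotimes_{v\in V}\Theta_v$. The inverses of $\Theta$ and $\Lambda_\delta$ are $\mathrm{Id}+O(\delta)$.

The function $F_e=\Pi_e/\Lambda_\eta(a,b)$ sums over $y$ to $R_\eta(x)/|\Gamma|$. Its values are thus at most one, and they are $\Omega(\eta^{27})$. Define $R'$ and $F'_e$ by $R'\Theta=R_\eta$ and
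$$\sum_{\xi,\zeta\in\Gamma}F'_e(\xi,\zeta,b,y)\,\Theta(\xi,x)\,\Lambda_\delta(\zeta,a)=F_e(x,a,b,y).\tag{10}$$
Then $F'_e=F_e+O(\delta)=\Omega(\eta^{27})$. Since $\Lambda_\delta$ preserves the uniform law, $F'_e$ sums over $y$ to $R'(\xi)/|\Gamma|$. Hence $R'$ is a positive pm, and
$$\kappa_e(y|\xi,\zeta,b)=|\Gamma|\,F'_e(\xi,\zeta,b,y)/R'(\xi)$$
is a Markov kernel with entries $\Omega(\eta^{27})$.

*Transmission.* Draw $\xi$ from $R'$ and an independent uniform $\sigma_1\in\Gamma$. Put $\sigma_2=\xi-\sigma_1$ and $\sigma=(\sigma_1,\sigma_2)$. Each $\sigma_h$ is uniform and independent of $\xi$. Given $\sigma$, draw the pairs $(a_e,b_e)$ independently, using the law $\Lambda_\delta(\sigma_h,a)\Lambda_\eta(a,b)$ for $e=(v,h,j,l)$.

*Decoding.* Let $\tau_{vhj}$ be the most frequent value among the $111$ variables $b_{(v,h,j,l)}$, with ties broken by a fixed rule. Given $\sigma$, it has the law $T(\sigma_h,\cdot)$ for a stochastic matrix $T$. An error requires at least $56$ of these variables to differ from $\sigma_h$. Hence $T$ and $T^{-1}$ are $\mathrm{Id}+O(\eta^{56})$. The random signed measure
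$$\nu_{vhj}=T^{-1}(\tau_{vhj},\cdot)$$
has total mass one. Its conditional mean given $\sigma$ is the point mass at $\sigma_h$.

Fix a map $\Gamma^3\to\Gamma$ that returns the repeated argument whenever two arguments agree. Let $D_{vh}$ be the image of $\nu_{vh1}\otimes\nu_{vh2}\otimes\nu_{vh3}$ under this map, and let $D_v=D_{v1}\otimes D_{v2}$. This signed measure on $\Gamma^2$ is a function of $(b_e)_{e\in E_v}$. It has total mass one and always lies within $O(\eta^{56})$ of a point mass. Moreover,
$$\mathsf E[D_v\,|\,\sigma,a_e,b_e]\ \text{ is the point mass at }\sigma,\qquad e\in E_v.\tag{11}$$
Indeed, $D_v$ is multilinear in the six measures $\nu_{vhj}$. Given $\sigma$, they come from independent groups of links, and only one group contains $e$. Averaging the other five measures replaces them by point masses at the corresponding shares. The majority map then makes the sixth irrelevant.

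*Output.* For $\sigma'\in\Gamma^2$ write $\xi'=\sigma'_1+\sigma'_2$. For $e=(v,h,j,l)$ put
$$W_e(x_v,y)=\sum_{\sigma'\in\Gamma^2}D_v(\sigma')\,\Theta_v(\xi'_v,x_v)\,\kappa_e(y|\xi',\sigma'_h,b_e).$$
The products $\Theta_v\kappa_e$ are at most one and $\Omega(\eta^{55})$, whereas $D_v$ is a point mass up to $O(\eta^{56})$. So for small $\eta$, $W_e$ is a positive pm for all values of the $b$'s. Its marginal $W_v$ to $x_v$ is the same for all $e\in E_v$.

Given the variables drawn so far, draw the $x_v$ independently from $W_v$. Then draw the $y_e$ independently from $W_e(x_v,\cdot)/W_v(x_v)$. Let $P$ be the resulting law of $N$, with $\sigma$ summed out. It is the product of a positive law of $A$, the factors $\Lambda_\eta(a_e,b_e)$, and one positive function of each $B_v$. Thus $P\in\mathcal F_H^+$.

Given $\sigma$, the variables attached to different $v$ are independent. By (11), the conditional law of $(x,a_e,b_e,y_e)$ given $\sigma$ is therefore
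$$\Theta(\xi,x)\,\Lambda_\delta(\sigma_h,a)\,\Lambda_\eta(a,b)\,\kappa_e(y|\xi,\sigma_h,b).$$
The pair $(\xi,\sigma_h)$ has the law $R'(\xi)/|\Gamma|$. Averaging over it and using (10) gives $\Lambda_\eta F_e=\Pi_e$. $\square$

*Proof of Theorem 1.* Put $d(v)=d_2$ if $v=d_1$, and $d(v)=d_1$ otherwise. Thus $d(v)\notin B_v$. Let $\mathcal L$ consist of $\mathcal K$, $\mathcal H$, and the statements (8) for
$$(a,b,z,o,c,d)=(a_e,b_e,z_e^k,o_e^k,c_k,d(v)),\qquad v\in V,\ e\in E_v,\ k=1,2.$$
The data $N_0,N,\mathcal L$ do not depend on $q$. They are computable in polynomial time, and $|N|=O((|M|+m+1)^2)$.

In each of the statements $[I,J|K]$ used, no block meets both $I$ and $J$. By Lemma 1(a), $\mathcal L$ is admissible and $G_{\mathcal L}$ is the union of the complete graphs on the blocks. So $\mathcal F^+_{G_{\mathcal L}}$ consists of the positive pm's with mutually independent blocks, and it is contained in $\mathcal P^+_{\mathcal L}(q)$.

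Let the implication be $q$-valid and $P\in\mathcal P^+_{\mathcal L}(q)$. By Lemma 2, $c_1$ and $c_2$ are independent. By (7) and (2), for each $v$ one of them is independent of $d(v)$. Lemma 4 gives $[a_e,b_e|\emptyset]$ for every link, and Lemma 1(b) gives $P\in\mathcal F^+_{G_{\mathcal L}}$. Hence $\mathcal P^+_{\mathcal L}(q)$ is log-convex.

Let the implication not be $q$-valid. For $e\in E_v$, extend (9) by the two kernels of Lemma 5 for $(c_1,d(v))$ and $(c_2,d(v))$, applied conditionally independently. The resulting law $\Pi_e$ has masses $\Omega(\eta^{12+1+7+7})=\Omega(\eta^{27})$. Let $P$ be given by Lemma 6.

The pm $P$ satisfies $\mathcal H$ because it factorizes w.r.t. $H$. Every other statement of $\mathcal L$ involves only one of the marginals $\Pi_e$ and holds there. So $P\in\mathcal P^+_{\mathcal L}(q)$. The signs $c_1,c_2$ lie in different blocks and are dependent under $P$. By (1), the family is not log-convex. $\square$

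## 5. Discussion and remarks

5.1. **The corollaries.** The hardness in Corollary 1 is Theorem 1 with $q=2$, combined with [12]. If the problem were in NP or in coNP then NEXPTIME would equal NP, contrary to the nondeterministic time hierarchy theorem. The gap between local and global log-convexity thus rests on no unproved complexity assumption.

The first assertion of Corollary 2 follows from Theorem 1 and [11]. For the second, note that $q$-validity is decidable for each $q$ by Tarski's theorem, and that a counterexample for $q$ is also one for all larger $q$. If the assertion failed for some $F$, then testing the values $q\le F(|N|)$, with $N$ from Theorem 1, would decide validity for all $q$.

5.2. **Earlier work.** Proposition 1 localizes the argument of [13] and relies on its lemmas. By (1) and Proposition 1, an admissible list is a Markov property for $G_{\mathcal L}$ whose Hammersley–Clifford theorem holds near the uniform pm. Log-convexity says that this theorem holds for all positive pm's.

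Non-factorizing solutions of the usual Markov properties are well known [6], but they have zeros. Lauritzen and Sadeghi [10] observe, for abstract independence models, that pairwise statements with arbitrary separators need not imply the global Markov property. Condition (A2) resembles completeness of marginal log-linear parameterizations [1, 5]. Lower bounds for recognizing log-convexity do not seem to have been published.

The bounds of [8, 11, 12] concern implications, and their constructions use functional dependencies, hence pm's with zeros. Section 3 removes the zeros. That alone says nothing about log-convexity, since a list that is not admissible never defines a log-convex family. The main step is Section 4, where independence of one pair forces the whole family, including all auxiliary variables, to collapse to a graphical model.

Several ingredients are classical. Lemma 1(b) is the uniqueness argument associated with Birch [2]. The use of (2) and (7) is weak transitivity for a binary conditioning variable. Lemma 6 combines additive secret sharing, repetition with majority voting as in [14], and unbiased inversion of noise as in randomized response [15].

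5.3. **Scope.** For binary variables, failure of log-convexity is an existential sentence over the reals of exponential size. The problem of Corollary 1 is therefore in EXPSPACE by [4]. Its exact complexity is not determined here.

Corollary 2 keeps the variables outside $N_0$ binary, and this is used through (2). Whether log-convexity on all state spaces simultaneously is decidable is left open.

## 6. Gaussian probability measures

A regular Gaussian pm with covariance matrix $\Sigma=(\sigma_{ij})$ satisfies $(ij|K)$ exactly when $\det\Sigma_{iK,jK}=0$. Let $\mathcal G_{\mathcal L}$ be the family of regular Gaussian pm's that satisfy $\mathcal L$. By [13, Theorem 2], it is log-convex if and only if it is the Gaussian graphical model of $G_{\mathcal L}$.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. The class $\forall\mathbb R$ consists of their complements.

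**Theorem 2.** *Deciding from $N$ and $\mathcal L$ whether $\mathcal G_{\mathcal L}$ is log-convex is $\forall\mathbb R$-complete. It remains hard when $G_{\mathcal L}$ is a disjoint union of two complete graphs. In that case $\mathcal G_{\mathcal L}$ contains the graphical model and coincides with it for covariance matrices near the identity.*

*Proof.* Suppose that $G_{\mathcal L}$ consists of complete graphs on $A$ and $B$. The minors given by $\mathcal L$ vanish on the linear space $\Sigma_{A,B}=0$. At the identity, the differential of $\det\Sigma_{iK,jK}$ is $\pm d\sigma_{ij}$, so this space is the common kernel of the differentials. The last assertion follows as in the proof of Proposition 1.

Log-convexity fails exactly when two concentration matrices from the model have a convex combination outside it. Positive definiteness and inversion can be expressed with auxiliary matrices. The couple $(ij|K)$ says that $\sigma_{ij}=\Sigma_{i,K}\,y$ for the solution $y$ of $\Sigma_{K,K}\,y=\Sigma_{K,j}$. Hence the failure is an existential sentence of polynomial size, and the problem is in $\forall\mathbb R$.

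For hardness, recall that deciding whether a matroid of rank three is representable over $\mathbb R$ is $\exists\mathbb R$-complete [7]. Let $I$ be its ground set, $J$ the set of its flats of rank two, and $D=\{(i,j)\in I\times J: i\notin j\}$. The set $D$ is nonempty.

The matroid is representable if and only if some real $I\times J$ matrix of rank at most three has support $D$. A representation gives such a matrix through the scalar products of its vectors with the normals of the flats. Conversely, write such a matrix as $UW$, where $U$ has three columns. Each basis gives a nonsingular diagonal $3\times3$ submatrix, so its rows in $U$ are independent. The rows of any other triple are orthogonal to a nonzero column of $W$.

Let $A_0=I\cup E$, where $E$ is a new three-element set. The block $A$ consists of $A_0$, a variable $s$, variables $p_{ij}$ for $(i,j)\in A_0\times J$, and variables $p'_{ij}$ for $(i,j)\in D$. The block $B$ consists of $J$ and a variable $t$. The list $\mathcal L$ contains

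(a) $(ij|E)$ for $(i,j)\in I\times J$, and $(ij|\emptyset)$ for $(i,j)\in(I\times J)\setminus D$;

(b) $(kl|\emptyset)$ for all $(k,l)\in A\times B$ outside $A_0\times J$, except $(s,t)$;

(c) $(ij|s\,t\,p_{ij})$ for $(i,j)\in A_0\times J$, and $(st|i\,j\,p'_{ij})$ for $(i,j)\in D$.

The graph $G_{\mathcal L}$ consists of the complete graphs on $A$ and $B$. Write $\sigma_{kl\cdot p}$ for a conditional covariance given $p$. Under (b), the couples in (c) are equivalent to
$$\sigma_{ij}\,(\sigma_{ss\cdot p}\,\sigma_{tt}-\sigma_{st}^2)+\sigma_{st}\,\sigma_{is\cdot p}\,\sigma_{jt}=0,\qquad p=p_{ij},\tag{12}$$
$$\sigma_{st}\,(\sigma_{ii\cdot p'}\,\sigma_{jj}-\sigma_{ij}^2)+\sigma_{ij}\,\sigma_{is\cdot p'}\,\sigma_{jt}=0,\qquad p'=p'_{ij}.\tag{13}$$
The expressions in parentheses are principal minors of conditional covariance matrices, and are therefore positive.

Let $\Sigma$ satisfy $\mathcal L$ with $\Sigma_{A,B}\ne0$. Then $\sigma_{st}\ne0$ by (b) and (12), and so $\sigma_{ij}\ne0$ on $D$ by (13). By (a), the matrix $\Sigma_{I,J}=\Sigma_{I,E}\Sigma_{E,E}^{-1}\Sigma_{E,J}$ has support $D$ and rank at most three. Thus the matroid is representable.

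Conversely, let $UW$ have support $D$. Define $\Sigma_{A,A}$ and $\Sigma_{B,B}$ as the covariance matrices of the following variables. Those in $E$, and $s,t$, are independent standard normals. Further,
$$i=\sum_{e\in E}U_{ie}\,e+\text{noise}\quad(i\in I),\qquad j=t+\text{noise}\quad(j\in J),$$
$$p_{ij}=i-\lambda_{ij}s+\text{noise},\qquad p'_{ij}=s-\lambda'_{ij}i+\text{noise},$$
with independent standard normal noises.

Prescribe $\Sigma_{A,B}$ separately by $\Sigma_{E,J}=\varepsilon W$, $\Sigma_{I,J}=\varepsilon UW$, $\sigma_{st}=\varepsilon$, and zero elsewhere. The equations of (a) and (b) hold. Write $\sigma_{ij}=\varepsilon\mu$ and $\sigma_{ii}=\alpha>0$, and drop the indices of $\lambda,\lambda'$. For $\varepsilon\neq0$, equations (12) and (13) become
$$\mu(\alpha+1)+\alpha\lambda=\varepsilon^2\mu\,(\alpha+1+\lambda^2),\qquad 4\alpha+\mu\alpha\lambda'=\varepsilon^2\mu^2(2+\alpha\lambda'^2).$$
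The second equation is needed only on $D$, where $\mu\ne0$. At $\varepsilon=0$ both are linear with nonzero slope, so they have solutions that converge as $\varepsilon\to0$.

With these solutions, the diagonal blocks of $\Sigma$ converge to positive definite matrices while $\Sigma_{A,B}\to0$. For small $\varepsilon>0$, the matrix $\Sigma$ is therefore positive definite, satisfies $\mathcal L$, and has $\Sigma_{A,B}\ne0$. Hence $\mathcal G_{\mathcal L}$ is log-convex if and only if the matroid is not representable over $\mathbb R$. $\square$

Part (a) follows Boege's encoding of incidence geometry [3], by which he proved that Gaussian implication is $\forall\mathbb R$-complete. That encoding also requires dependence constraints. Parts (b) and (c) replace them by independence constraints whose degenerate solutions all lie in the graphical model.

The same mechanism separates local from global log-convexity on five variables. Let $\mathcal L$ consist of $(14|\emptyset)$, $(23|\emptyset)$, $(35|\emptyset)$, $(45|\emptyset)$, $(13|24)$ and $(24|135)$. Near the identity it defines the independence of $\{1,2,5\}$ and $\{3,4\}$. It is also satisfied by the positive definite matrix
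$$\begin{pmatrix}37&7&1&0&6\\7&4&0&-1&1\\1&0&2&1&0\\0&-1&1&2&0\\6&1&0&0&1\end{pmatrix}.$$
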